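# How Long Does Channel-State Clustering Take? Near-Matching Bounds and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the scheduling model of Tariq et al., i.i.d. channel-states fall into at most $K$ unknown classes. Each class has probability above $\beta$ and an unknown convex, downward-closed capacity region, and any two regions differ in normalized volume at least $\lambda$. Unions of classes lie in a known family of VC dimension at most $V$. Each slot returns one ACK/NACK bit, which is wrong with probability at most $\rho<1/8$. We determine, up to logarithmic factors, the worst-case number of slots needed to recover the classes with error $\epsilon$. The result holds for every fixed number $n\ge2$ of users, small $\lambda$, $V\ge9$, $\beta\le1/5$ and $\epsilon\le\beta/20$. With $\Lambda=\lambda^{-(n-1)/(n+1)}$, the answer is $V\Lambda/\beta+V\min\{K,\Lambda\}/\epsilon$ when $\beta<\rho/(1-\rho)$. When $\beta$ exceeds this threshold by any fixed factor, $V$ disappears from the first term. The main lower bound comes from a construction in which noise imitates a rare class. The upper bounds count slots rather than computation; for two users they replace the earlier $1/\lambda$ by $\lambda^{-1/3}$.**

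***Index Terms*—Online Learning, Wireless Networks, Clustering, Capacity Region, Lower Bounds**

## I. Introduction

A base-station that tunes its own rate tables must discover which channel-states support the same rates. Its evidence is limited: it tries one rate vector, receives one noisy bit, and then faces a new channel-state.

Tariq et al. [1] formalized this problem and gave a policy that first builds a classifier and then refines it while scheduling. By their Lemmas 1 and 2, it reaches clustering error $\epsilon$ after

$$\tilde O\left(\frac{K^3V}{\beta^2\lambda}+\frac{K^3V}{\epsilon^2}\right)\tag{1}$$

slots of class exploration. The first term is a start-up cost, paid before any learned rate is used, and it enters their regret bound additively [1, Theorem 2]. We ask how far any policy can improve (1).

**Main Contributions:** Fix $n\ge2$ and put $\Lambda=\lambda^{-(n-1)/(n+1)}$. Our results hold under the assumptions of [1], in the parameter range (2) below, and up to logarithmic factors.

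(i) If $\beta<\rho/(1-\rho)$, every policy needs $V\Lambda/\beta$ slots in the worst case, even with two classes. We construct about $\Lambda$ places where the regions could differ, and use noise to make each one cost about $V/\beta$ slots to examine. Separately, $\Lambda/\beta+V\min\{K,\Lambda\}/\epsilon$ slots are needed even without noise.

(ii) We give a policy that uses $V\Lambda/\beta+V\min\{K,\Lambda\}/\epsilon$ slots. It distinguishes convex regions by short adaptive searches, which it carries out even though successive slots may belong to different classes.

(iii) The threshold $\rho/(1-\rho)$ is sharp. If $\beta$ exceeds it by any fixed factor, then $\Lambda/\beta+V\min\{K,\Lambda\}/\epsilon$ slots suffice.

For example, take two users and hold $K,\beta,\rho,\epsilon$ fixed. The cost $V/\lambda$ in (1) becomes $V\lambda^{-1/3}$ below the threshold and $V+\lambda^{-1/3}$ above it.

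## II. Related Work

To our knowledge, (1) is the best earlier guarantee for this model, and no lower bound on its clustering time has been published.

Multiclass PAC learning with bandit feedback was studied in [2], and its realizable sample complexity was characterized in [3]. Learning from one query per example, chosen from a prescribed family, is studied in [4]. Our term $V\min\{K,\Lambda\}/\epsilon$ has the form familiar from bandit classification, and its lower bound adapts the usual hidden-label argument. In those models the learner knows what each query says about the label. Here it must discover this, which causes the first term of our bounds.

Graf, Thuot and Verzelen [5] cluster finitely many items into two groups by searching for an informative feature. Their search cost is analogous to our $\Lambda/\beta$, and it adds to the cost of classification. Their learner can revisit an item at will. Ours cannot, and below the threshold the two costs multiply.

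The exponent $(n-1)/(n+1)$ is classical for cap coverings and random polytopes [6]. It also governs the number of separation queries needed to certify the labels of random points with respect to a convex body [7]. We use the cap packings of Dudley [8], and our second search is a functional version of his projection from an enclosing sphere. We do not learn the regions: approximating a general convex body to volume error $\lambda$ takes order $\lambda^{-(n-1)/2}$ bits [8], [9], which is more than $\Lambda$.

Our rule for selecting classifiers follows the pairwise-comparison method described in [10]. Hiding a target among uncorrelated functions is a standard device from statistical query lower bounds [11].

## III. System Model and Definitions

We use the model of [1], with rates scaled so that all regions lie in $\mathcal B^+$, the nonnegative part of the unit ball of $\mathbb R^n$. A *region* is a nonempty convex polytope $\mathcal C\subseteq\mathcal B^+$ such that $0\le\mathbf x\le\mathbf y\in\mathcal C$ implies $\mathbf x\in\mathcal C$.

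**Classes and Feedback:** The channel-state space $\mathcal P$ is partitioned into $k\le K$ classes, with regions $\mathcal C_1,\dots,\mathcal C_k$. Let $\mathcal I(\mathbf q)$ be the class of $\mathbf q$. In each slot the policy sees an independent copy of a random state $\mathbf Q$, schedules any $\mathbf r\in\mathbb R^n_+$, and receives $Y\in\{0,1\}$.

**Assumption 1** (Class Probabilities). *Each class has probability greater than $\beta$.*

**Assumption 2** (Separability). *For $i\ne j$, $|\mathcal C_i\triangle\mathcal C_j|\ge\lambda|\mathcal B^+|$, where $|\cdot|$ is volume.*

**Assumption 3** (Noise Rate). *In class $i$, $Y$ equals $\mathbb 1\{\mathbf r\in\mathcal C_i\}$, flipped independently with an unknown probability $\rho_i(\mathbf r)\le\rho<1/8$. Outside $\mathcal B^+$, $Y=0$.*

**Assumption 4** (Maxima of Rate Function). *In each class and along each ray, $\|\mathbf r\|\,\mathbb EY$ is largest at the boundary of the region.*

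**Assumption 5** (Classifying Functions). *A known family $\hat\Pi$ of binary experts, of VC dimension at most $V$, contains the indicator of every union of a proper subset of the classes.*

Our hard instances satisfy Assumption 4, and our algorithms do not need it. We take $\hat\Pi$ countable to avoid measurability questions. Assumption 1 forces $k\beta<1$. Assumption 5 forces $k\le V+1$, because states from $k-1$ different classes are shattered.

**Definition of Clustering Time:** The error of $\pi:\mathcal P\to\mathbb N$ is

$$\operatorname{err}(\pi)=\min_{\phi:[k]\to\mathbb N\text{ injective}}\mathbb P\big(\pi(\mathbf Q)\ne\phi(\mathcal I(\mathbf Q))\big).$$

Let $\tau^*$ be the least $T$ with the following property. For every $\mathcal P$, $\hat\Pi$ and $k\le K$, some $T$-slot policy achieves $\operatorname{err}(\pi)\le\epsilon$ with probability at least $3/4$ on every instance satisfying Assumptions 1–5. The policy knows $k$ and all parameters.

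Throughout, $n\ge2$ is fixed and

$$\lambda\le\lambda_n,\quad V\ge9,\quad2\le K\le V+1,\quad K\beta<1,\quad\beta\le\tfrac15,\quad\epsilon\le\tfrac{\beta}{20}.\tag{2}$$

Here $\lambda_n>0$ depends only on $n$, as do the positive constants written $c_n$. The notation $\tilde O,\tilde\Theta$ hides constants and powers of logarithms, both of which may depend on $n$.

**Definition of Regret:** In [1], each slot also specifies a direction, drawn uniformly from a finite set $\mathcal U$. The reward is $\|\mathbf r\|Y$ if $\mathbf r$ has that direction, and zero otherwise. Regret sums, over slots, the best expected reward minus the expected reward of the scheduled rate.

## IV. Algorithm

The algorithm gives each class a binary name, made of the answers its region would return to several adaptive searches. It learns the names roughly, discards the searches it does not need, and then learns the shorter names accurately.

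**Algorithm 1** Clustering by names

1. Draw $m=\tilde O(\Lambda)$ independent tests (Section IV-A).
2. Learn a predictor $g$ of the names, with error at most $\beta/2$ (Section IV-B).
3. Keep at most $\min\{K-1,m\}$ tests that distinguish all values of $g$.
4. Learn the names for these tests, with error at most $\epsilon$.

### A. Choosing tests

A *test of depth $L$* is a complete binary tree of depth $L$ with a rate at each internal node. A region determines a path from the root: take child 1 if the region contains the current rate, and child 0 otherwise. The resulting $L$ bits are its *transcript*.

We use two kinds of test. One locates the boundary along a random line, and detects thin, wide differences between regions. The other finds where a random paraboloid touches the boundary, and detects deep, narrow differences.

**Lemma 1.** *There is a distribution on tests of depth $L=O(\log^n(1/\lambda))$ under which any two regions satisfying Assumption 2 have different transcripts with probability at least $c_n/\Lambda$.*

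### B. Learning names

Fix $m$ tests of depth $L$. The *name* $\nu(\mathbf q)\in\{0,1\}^{mL}$ lists the transcripts of $\mathcal C_{\mathcal I(\mathbf q)}$. Its positions are pairs $p=(l,j)$, for level $l$ of test $j$, ordered first by level and then by test.

For strings $a,a'$, let $a\wedge a'$ be the first position where they differ, and let $\ell(a,a')$ be its level. Both are $\infty$ if $a=a'$. Let $\mathbf r(a,(l,j))$ be the rate reached in test $j$ by following the first $l-1$ bits that $a$ assigns to that test.

Put $J=\lceil\log_2K\rceil$. Let $\mathcal G$ consist of the maps $\psi(\hat\pi_1(\cdot),\dots,\hat\pi_J(\cdot))$, where $\hat\pi_i\in\hat\Pi$ and $\psi:\{0,1\}^J\to\{0,1\}^{mL}$ takes at most $K$ values. Encoding the classes in binary shows that $\nu\in\mathcal G$.

Only one node can be tried per state, so we must predict the path leading to it. The following rule keeps errors in these predictions from compounding across levels.

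**Algorithm 2** Learning names

Start with any $g_0\in\mathcal G$. For epochs $e=1,\dots,L$:

1. For $S$ slots, observe $\mathbf q_t$, draw $p_t=(l_t,j_t)$ uniformly, schedule $\mathbf r(g_{e-1}(\mathbf q_t),p_t)$, and record $y_t$.
2. For $g,g'\in\mathcal G$, say that slot $t$ *compares* them if $p_t=g(\mathbf q_t)\wedge g'(\mathbf q_t)$ and both strings agree with $g_{e-1}(\mathbf q_t)$ at all levels before $l_t$. The winner is the one whose bit at $p_t$ equals $y_t$.
3. Let $A_e(g,g')$ be the wins of $g$ minus the wins of $g'$, divided by $S$. Choose $g_e\in\arg\min_{g'}\max_gA_e(g,g')$.

**Lemma 2.** *For $\eta,\delta\in(0,1)$, Algorithm 2 with $\tilde O(mL^3V/\eta)$ slots achieves $\mathbb P(g_L(\mathbf Q)\ne\nu(\mathbf Q))\le\eta$ with probability at least $1-\delta$.*

### C. Splitting above the threshold

Suppose that $\gamma:=\beta(1-\rho)-\rho>0$. A single class then produces its answer more often than noise can. We can therefore recognize a useful rate by counting notifications, and train a classifier only after finding one.

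The algorithm keeps a list of rates, initially empty. The *pattern* of a class is its membership vector on this list. A predictor $g$, initially constant, estimates the pattern from the state.

**Algorithm 3** Splitting

Draw tests as in Algorithm 1. For each test, place all patterns at its root and repeat the following until they reach leaves.

1. For $S_1$ slots, schedule the rate at the node of $g(\mathbf q)$. Mark $(s,y)$ if the fraction of slots with $g(\mathbf q)=s$ and $Y=y$ exceeds $\rho+\gamma/2$.
2. If some $s$ has both marks, append the rate of the first such $s$ to the list. Relearn $g$ to error $\gamma/4$ by Algorithm 2, using the listed rates as depth-one tests and reusing stored samples. Each new pattern inherits the node of its prefix.
3. Otherwise move each $s$ to its marked child, or to either child if it has no mark.

Finally, learn the patterns to error $\epsilon$. Abort if the list ever exceeds $K-1$ rates.

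**Lemma 3.** *With probability at least $1-\delta$, Algorithm 3 achieves error at most $\epsilon$, using*

$$\tilde O\left(\frac{(\Lambda+K)\beta}{\gamma^2}+\frac{KV}{\gamma}+\frac{KV}{\epsilon}\right)\text{ slots.}$$

## V. Clustering-Time Bounds

The hard instances are built from one family of regions.

**Lemma 4.** *There are a region $\mathcal R_0$ and $N\ge c_n\Lambda$ disjoint sets $\Delta_1,\dots,\Delta_N$ outside it, called caps, with the following properties.*

- *Each $\mathcal R_a=\mathcal R_0\cup\Delta_a$ is a region, and $|\Delta_a|\ge\lambda|\mathcal B^+|$.*
- *No cap meets a coordinate axis.*
- *The set $2\mathcal R_0$ contains every cap and every coordinate unit vector.*

**The Masking Construction:** Suppose that $\beta<\rho/(1-\rho)$, and put

$$b=\min\{2\beta,\rho/(1-\rho)\},\qquad\theta=b(1-\rho)\le\rho,\qquad M=2^{V-2}.$$

A state consists of $M$ independent Bernoulli$(b)$ bits. The experts are $0$, $q_j$ and $1-q_j$ for $j\in[M]$. In instance $(a,j)$, the class $\{q_j=0\}$ has region $\mathcal R_0$ and the rare class $\{q_j=1\}$ has region $\mathcal R_a$. The success probability is

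- $1-\rho$ inside the region of the current class;
- $\theta$ on every cap other than $\Delta_a$;
- $0$ elsewhere.

Averaged over states, every cap has success probability exactly $\theta$. The true cap is distinguished only by the dependence of its notifications on an unknown coordinate.

**Theorem 1.** *Assume (2). For every $\rho\in[0,1/8)$,*

$$\tau^*\ge c_n\left(\frac\Lambda\beta+\frac{V\min\{K,\Lambda\}}\epsilon\right).\tag{3}$$

*If $\beta<\rho/(1-\rho)$, then already for two classes,*

$$\tau^*\ge\frac{c_nV\Lambda}{\beta\log(\Lambda/\beta)}.\tag{4}$$

**Theorem 2.** *Assume (2) and fix $\xi>0$. Then*

$$\tau^*=\begin{cases}\tilde\Theta\left(\dfrac{V\Lambda}\beta+\dfrac{V\min\{K,\Lambda\}}\epsilon\right),&\beta<\dfrac\rho{1-\rho},\\[3mm]\tilde\Theta\left(\dfrac\Lambda\beta+\dfrac{V\min\{K,\Lambda\}}\epsilon\right),&\beta\ge\dfrac{(1+\xi)\rho}{1-\rho},\end{cases}$$

*where the constants in the second case also depend on $\xi$.*

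**Corollary 1.** *Assume (2), $\beta<\rho/(1-\rho)$ and $T\le2^{V/2}/512$, and let $\mathcal U$ be the coordinate directions. Suppose that on every masking instance, with probability at least $3/4$, a policy has both regret at most $R$ and clustering error at most $\epsilon$ at time $T$. Then $R\ge c_nV\Lambda/(\beta\log(1/\beta))$.*

**Discussion:** The start-up term in (1) can be reduced to $V\Lambda/\beta$, and below the threshold no further, apart from logarithms. Corollary 1 shows that a policy with a clustering guarantee can be forced to pay this cost in regret. It does not apply to policies that need not output clusters.

Reducing the exponent of $1/\lambda$ requires choosing rates from feedback (Remark 1). The gain shrinks as the number of users grows, so no exponent below 1 works for all $n$.

The bounds are worst-case over expert families and noise functions, and particular families may be easier. The optimization in Algorithm 2 need not be computationally efficient. We do not determine the behavior when $\beta$ approaches the threshold from above or equals it.

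# Supplementary Material

## Appendix A: Choosing Tests

*Proof of Lemma 1.* Put $d=n-1$. Represent a region $\mathcal C$ by

$$f(z)=\max\{t:((z,0)+t\mathbf1)_+\in\mathcal C\},\qquad z\in\mathbb R^d.$$

We have $x_+\in\mathcal C$ exactly when $x\in\mathcal C-\mathbb R^n_+$. This set is convex and downward closed, so $f$ is concave and 1-Lipschitz in the maximum norm. Also $f(0)\in[0,1]$. One membership query decides whether $t\le f(z)$, so bisection evaluates $f$.

The map $(z,t)\mapsto(z,0)+t\mathbf1$ preserves volume, and points of $\mathcal B^+$ have $z\in[-1,1]^d$. Thus, for two separated regions and $Z$ uniform on this cube,

$$\mathbb E|f_1(Z)-f_2(Z)|\ge\mu:=\lambda|\mathcal B^+|/2^d.\tag{5}$$

Define

$$F(y)=\max_{z\in[-1,1]^d}\left\{f(z)-\tfrac12\|z-y\|^2\right\}.$$

With probability $1/2$ the test evaluates $f(Z)$. Otherwise it evaluates $F(y)$ at a uniform $y\in[-3,3]^d$. In both cases the accuracy is $\mu/5$. The computed value is a function of the transcript, so true values at least $\mu/2$ apart force different transcripts.

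*Separation.* Let $h=\mu^{2/(d+2)}\in[\mu,1]$. If $|f_1-f_2|\le h$ throughout the cube, (5) gives

$$\mathbb P\big(|f_1(Z)-f_2(Z)|\ge\mu/2\big)\ge\frac\mu{2h}=\tfrac12\mu^{d/(d+2)}.$$

Otherwise we may assume that $f_1(z_0)\ge f_2(z_0)+h$ for some $z_0$ in the cube. Let $s$ be a supergradient of $f_2$ at $z_0$, so $\|s\|\le1$. Then

$$F_1(y)\ge f_1(z_0)-\tfrac12\|y-z_0\|^2,\qquad F_2(y)\le f_2(z_0)+\langle s,y-z_0\rangle+\tfrac12\|s\|^2.$$

Hence $F_1(y)-F_2(y)\ge h-\frac12\|y-z_0+s\|^2$. This is at least $\mu/2$ on the ball of radius $\sqrt h$ about $z_0-s$. The ball lies in $[-3,3]^d$ and has probability $c_nh^{d/2}=c_n\mu^{d/(d+2)}$. Since $d/(d+2)=(n-1)/(n+1)$, both cases give probability at least $c_n/\Lambda$.

*Depth.* Let $\varphi$ be concave and 5-Lipschitz on $[-1,1]$, and evaluable within $\zeta$. Ternary search compares the two trisection points of the current interval and discards the outer third next to the smaller estimate. By concavity, each step lowers the maximum over the interval by at most $2\zeta$. After $i$ steps and one further evaluation, we know $\max\varphi$ within $(2i+1)\zeta+10(2/3)^i$.

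The objective defining $F$ is concave and 5-Lipschitz in each coordinate, and so are its partial maxima. Nest this search over the $d$ coordinates, evaluating $f$ within $\zeta_0=10(2/3)^i$. The final error is at most $(2i+2)^d\zeta_0$, which is below $\mu/5$ for some $i=O(\log(1/\lambda))$. The search uses $O(i^{d+1})$ membership queries. Pad all paths to a common length. ∎

## Appendix B: Learning Names

We use the relative deviation inequalities of Vapnik and Chervonenkis [12, Theorem 5.1], in the following consequence. Suppose a family of events has at most $\Gamma$ traces on any $2S$ points. Let $P_S$ be the empirical measure of $S$ independent samples from $P$, and put $\alpha=\log(4\Gamma/\delta')/S$. Each of the inequalities

$$P(E)\le2P_S(E)+4\alpha,\qquad P_S(E)\le2P(E)+4\alpha\tag{6}$$

holds uniformly over the family with probability at least $1-\delta'$.

*Proof of Lemma 2.* Write $\ell_e(\mathbf q)=\ell(\nu(\mathbf q),g_e(\mathbf q))$, and condition on the history before epoch $e$. For fixed $g\in\mathcal G$, the score $A_e(\nu,g)$ is an average of i.i.d. variables $X_g\in\{-1,0,1\}$, with

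$$\mathbb P(X_g\ne0)=\frac{u_e(g)}{mL},\qquad u_e(g):=\mathbb P\big(g(\mathbf Q)\ne\nu(\mathbf Q),\ \ell(\nu(\mathbf Q),g(\mathbf Q))\le\ell_{e-1}(\mathbf Q)\big).$$

When $X_g\ne0$, the scheduled rate lies on the true path of the chosen test. Its correct answer is $\nu(\mathbf q)_p$, so $X_g=1$ with conditional probability at least $7/8$.

*Counting traces.* Each event $\{X_g=\pm1\}$ is a fixed event intersected with $\{p=\nu(\mathbf q)\wedge g(\mathbf q)\}$. By Sauer's lemma, the $J$ experts defining $g$ have at most $(2S+1)^{VJ}$ joint traces on $2S$ points. Given these, we need only the table of first differences between the $k$ true names and the $2^J$ entries of $\psi$.

This table involves at most $3K$ strings. Sort them lexicographically. The first difference of any two is the minimum of the first differences of consecutive strings between them. There are thus at most $(3K)!\,(mL+1)^{3K}$ tables. Since $K\le V+1$, we may take

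$$\log\Gamma=VJ\log(2S+1)+3K\log(3K(mL+1))=\tilde O(V).$$

*One epoch.* Apply (6) with $\delta'=\delta/(2L)$ to the events $\{X_g=1\}$ and $\{X_g=-1\}$, respectively. With probability at least $1-\delta$, for all $e$ and $g$,

$$A_e(\nu,g)\ge\tfrac12\mathbb P(X_g=1)-2\mathbb P(X_g=-1)-6\alpha\ge\frac{3u_e(g)}{16mL}-6\alpha.\tag{7}$$

The score is antisymmetric, so $\max_gA_e(g,\nu)\le6\alpha$. The choice of $g_e$ therefore gives $A_e(\nu,g_e)\le6\alpha$. By (7),

$$\mathbb P\big(\ell_e(\mathbf Q)<\infty,\ \ell_e(\mathbf Q)\le\ell_{e-1}(\mathbf Q)\big)\le64mL\alpha.$$

*All epochs.* Consider a state outside these $L$ exceptional sets. In each epoch, its first wrong level either increases or is infinite. As $\ell_0\ge1$, we get $\ell_L=\infty$. The final error is thus at most $64mL^2\alpha$, and $S=\tilde O(mL^2V/\eta)$ suffices. ∎

## Appendix C: Splitting above the Threshold

*Proof of Lemma 3.* By Lemma 1 and a union bound over pairs, $m=O(\Lambda\log(K/\delta))$ tests give distinct names with probability at least $1-\delta/4$. Fix such tests.

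Define the *ideal run* by marking $(s,y)$ exactly when some class with pattern $s$ has answer $y$ at the node of $s$. Its sequence of appended rates is deterministic, and each class follows its true path in every test. Each appended rate increases the number of patterns held by classes. There are therefore at most $K-1$ appended rates and at most $mL+K$ executions of step 1. Two classes with the same final pattern followed the same paths throughout, so the final patterns are distinct.

Suppose that $g$ has error at most $\gamma/4$. If $(s,y)$ is marked in the ideal run, then

$$\mathbb P(g(\mathbf Q)=s,\ Y=y)\ge(\beta-\gamma/4)(1-\rho)\ge\rho+3\gamma/4.$$

Otherwise the event requires a prediction error or a flipped notification, and has probability at most $\rho+\gamma/4$. Both cutoffs are at most $\beta$, and $g$ takes at most $K$ values. By Chernoff bounds, $S_1=\tilde O(\beta/\gamma^2)$ makes the total probability of a wrong mark at most $\delta/4$.

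It remains to account for relearning. With $j$ depth-one tests, Algorithm 2 chooses its rates uniformly from the list, independently of the states. It needs $jS'$ samples, where $S'=\tilde O(V/\gamma)$. When a rate is appended, store $2S'$ observations at that rate. Each call draws its random indices afresh and reads the corresponding stores in order, from the beginning.

For the analysis, draw infinite stores for the rates of the ideal run in advance. Each call then sees an i.i.d. sample, although different calls are dependent. Lemma 2, a Chernoff bound and a union bound show that, with probability at least $1-\delta/4$, all calls are accurate and none reads beyond $2S'$ records of a store. Step 1 uses fresh slots. By induction, the real run agrees with the ideal run on all classes outside these failure events.

The stores cost $\tilde O(KV/\gamma)$ slots. The final call, with failure probability $\delta/4$, costs $\tilde O(KV/\epsilon)$. ∎

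## Appendix D: Hard Instances

*Proof of Lemma 4.* For a unit vector $e$, consider $\{x:\|x\|\le1,\ \langle x,e\rangle>1-h\}$. This set lies within distance $\sqrt{2h}$ of $e$. It contains the interior of a cone of height $h$ and base radius $\sqrt h$, so its volume is at least $c_nh^{(n+1)/2}$. Choose $h$ to make this bound equal to $2\lambda|\mathcal B^+|$.

Among unit vectors with all coordinates at least $1/(2\sqrt n)$, choose $e_1,\dots,e_N$ with pairwise distances above $2\sqrt{2h}$. A maximal choice has $N\ge c_nh^{-(n-1)/2}\ge c_n\Lambda$. For small $\lambda$, we have $h\le1/2$, and the corresponding sets are disjoint and lie in the open positive orthant.

Let $\mathcal R$ be the convex hull of $\mathcal B^+\cap i^{-1}\mathbb Z^n$. This is a region containing the coordinate unit vectors. For a large integer $i$, it misses at most $\lambda|\mathcal B^+|$ of the volume of $\mathcal B^+$. Set

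$$\Delta_a=\{x\in\mathcal R:\langle x,e_a\rangle>1-h\},\qquad\mathcal R_0=\mathcal R\setminus\bigcup_a\Delta_a.$$

Then $|\Delta_a|\ge\lambda|\mathcal B^+|$. Each of $\mathcal R_0,\dots,\mathcal R_N$ is the intersection of $\mathcal R$ with half-spaces having positive normals, so it is a region. Finally, $h\le1/2$ gives $\mathcal R\subseteq2\mathcal R_0$. ∎

The masking instances satisfy Assumptions 1–3 because $\beta<b<1/7$ and $\theta\le\rho$. They satisfy Assumption 5 because $|\hat\Pi|=2M+1\le2^V$. Along a ray that leaves the current region at distance $c^*$, the expected reward increases to $(1-\rho)c^*$ and is at most $2\theta c^*$ afterwards. This gives Assumption 4.

For $j\ne j'$ and injective $\phi,\phi'$, independence and Cauchy–Schwarz give

$$\mathbb P\big(\phi(Q_j)\ne\phi'(Q_{j'})\big)\ge2b(1-b)>2\epsilon.\tag{8}$$

An output is therefore accurate for at most one $j$, and we may treat it as a guess $\hat\jmath$.

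**Lemma 5.** *Let $H$ denote binary entropy in nats. Suppose that a policy runs for $T\le\sqrt M/256$ slots and schedules at most*

$$S_0:=\frac{N\log M}{32H(\theta)}\ge\frac{c_nV\Lambda}{\beta\log(1/\beta)}$$

*rates in caps. On some masking instance, it achieves error at most $\epsilon$ with probability at most $1/4$.*

*Proof.* Let $P_{a,j}$ be the law of the run on instance $(a,j)$. Let $P_0$ be a reference law with success probability $1-\rho$ on $\mathcal R_0$, $\theta$ on all caps, and $0$ elsewhere.

Fix $a$, and let $W_{t,j}$ be the likelihood ratio of $P_{a,j}$ to $P_0$ after $t$ slots. It changes only when $\mathbf r_t\in\Delta_a$, and is then multiplied by

$$1+\frac{(1-\rho)(q_{t,j}-b)(y_t-\theta)}{\theta(1-\theta)}.\tag{9}$$

Define

$$Z_{a,t}=\sum_{s\le t:\ \mathbf r_s\in\Delta_a}\log\frac1{\theta^{y_s}(1-\theta)^{1-y_s}},\qquad G_a=\{Z_{a,T}\le\tfrac14\log M\}.$$

The process $Z_{a,t}$ is nondecreasing, and $W_{t,j}\le e^{Z_{a,t}}$. Since the caps are disjoint, $\sum_aE_0Z_{a,T}\le S_0H(\theta)$. Markov's inequality gives

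$$\frac1N\sum_aP_0(G_a^c)\le\frac18.\tag{10}$$

Under $P_0$, the average $\bar W_t=M^{-1}\sum_jW_{t,j}$ is a martingale starting at 1. Let $\sigma$ be the first $t$ with $Z_{a,t}>\frac14\log M$, or $T$ if there is none.

Condition on the first $t-1$ slots, with $t\le\sigma$. Using (9), average the squared increment over $y_t$ and then drop the indicator of $\mathbf r_t\in\Delta_a$. This removes the dependence on how the policy reacts to $\mathbf q_t$. The conditional second moment of the increment is at most

$$\frac{(1-\rho)^2}{\theta(1-\theta)}\,\mathbb E\Big(\frac1M\sum_jW_{t-1,j}(Q_j-b)\Big)^2=\frac{(1-\rho)(1-b)}{1-\theta}\cdot\frac{\sum_jW_{t-1,j}^2}{M^2}\le M^{-1/2}.$$

It follows that $E_0|\bar W_\sigma-1|\le(TM^{-1/2})^{1/2}\le1/16$. On $G_a$ we have $\sigma=T$, so

$$\frac1M\sum_jP_{a,j}(G_a^c)=1-E_0[\bar W_\sigma\mathbb 1_{G_a}]\le P_0(G_a^c)+\frac1{16}.$$

Also, $W_{T,j}\le M^{1/4}$ on $G_a$, and $M\ge128$. Therefore

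$$\frac1M\sum_jP_{a,j}(\hat\jmath=j,\ G_a)\le M^{-3/4}\sum_jP_0(\hat\jmath=j)\le\frac1{16}.$$

Add the last two bounds, average over $a$, and use (10). The average success probability is at most $1/4$. ∎

The next two constructions are noiseless, so they satisfy Assumptions 3 and 4 for every $\rho$.

**Lemma 6.** *We have $\tau^*\ge N/(8\beta)$.*

*Proof.* Use the states, experts and regions of the masking construction with $M=2$, $b=2\beta$ and no noise. Inequality (8) still holds. Consider the reference run with feedback $\mathbb 1\{\mathbf r\in\mathcal R_0\}$. The run on $(a,j)$ agrees with it unless the reference run has a slot with $\mathbf r_t\in\Delta_a$ and $q_{t,j}=1$.

The probabilities of these events sum to at most $2bT$ over the $2N$ instances. The reference output is accurate for at most one $j$. Hence the average success probability is at most $1/2+bT/N$, and success probability $3/4$ requires $T\ge N/(4b)$. ∎

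**Remark 1.** If the scheduled rates do not depend on past notifications, then $\Omega(1/(\beta\lambda))$ slots are needed. Use the same two partitions, and take as regions two consecutive sets among $(2\lambda i)^{1/n}\mathcal R$, for $1\le i\le1/(2\lambda)$. This gives $\Omega(1/\lambda)$ disjoint shells, each of volume at least $\lambda|\mathcal B^+|$. For some shell, the probability of ever probing it at a state with $q_1\ne q_2$ is $O(\beta\lambda T)$. Without such a probe, the two partitions give identical feedback.

**Lemma 7.** *We have $\tau^*\ge c_nV\min\{K,\Lambda\}/\epsilon$.*

*Proof.* Put

$$w=\min\{N,\max(1,\lfloor K/4\rfloor)\},\qquad v=\lfloor V/4\rfloor,\qquad B=\lfloor1/(5\epsilon)\rfloor\ge20.$$

There are $w+1\le K$ classes, with regions $\mathcal R_0,\dots,\mathcal R_w$. Each class has an anchor state of probability $1/(2w+2)$, which exceeds $\beta$ by (2). The remaining states form $v$ blocks of $B$ points, each point having probability $1/(2vB)$. Independently in each block, assign one uniformly chosen point to a uniformly chosen class in $[w]$. All other points belong to class 0.

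Let $\hat\Pi$ consist of all sets that contain at most $v$ block points or omit at most $v$ block points. No $2v+2$ block points are shattered. The VC dimension is thus at most $w+2v+2\le V$, and Assumption 5 holds.

Call a block *solved* if the output gives the anchors distinct labels and gives each point of the block the label of its own anchor. An output with error at most $\epsilon$ labels all anchors correctly and leaves at most $2vB\epsilon\le2v/5$ blocks unsolved. A successful policy therefore solves an expected fraction at least $\frac34\cdot\frac35=\frac9{20}$ of the blocks.

Fix a block. Condition on the other blocks, the state sequence and the policy's randomness. Consider the reference run in which this entire block belongs to class 0. Each visit to the block tests at most one of its $Bw$ possible point–class pairs. For every untested pair, the real run equals the reference run, whose output solves the block for at most one pair.

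The expected number of visits is $T/(2v)$. Hence

$$\frac9{20}\le\frac{T/(2v)+1}{Bw},$$

which gives $T\ge\frac45vBw$. ∎

## Appendix E: Putting It Together

*Proof of Theorem 1.* Lemmas 6 and 7 give (3). If $2^{V/2}\ge V\Lambda/\beta$, Lemma 5 gives

$$\tau^*\ge\min\{S_0,\sqrt M/256\}\ge\frac{c_nV\Lambda}{\beta\log(1/\beta)},$$

which implies (4). Otherwise $V=O(\log(\Lambda/\beta))$, and (4) follows from Lemma 6. ∎

*Proof of Theorem 2.* The lower bounds are Theorem 1. For the upper bounds, run Algorithm 1 with failure probability $1/12$ in each of steps 1, 2 and 4.

By Lemma 1, step 1 gives distinct names. By Lemma 2, step 2 costs $\tilde O(V\Lambda/\beta)$ slots. Its error is smaller than the probability of any class, so every true name is among the at most $K$ values of $g$.

For step 3, repeatedly add a test that separates two values not yet separated. This uses at most $\min\{K-1,m\}$ tests and keeps the true names distinct. Step 4 then achieves clustering error at most $\epsilon$ in $\tilde O(V\min\{K,\Lambda\}/\epsilon)$ slots. This proves the first upper bound, which holds for every $\rho<1/8$.

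Now suppose that $\beta\ge(1+\xi)\rho/(1-\rho)$, so that $\gamma\ge7\xi\beta/(8(1+\xi))$. If $K\le\Lambda$, Lemma 3 gives $\tilde O(\Lambda/\beta+KV/\epsilon)$. If $K>\Lambda$, Algorithm 1 gives $\tilde O(V\Lambda/\epsilon)$, because $\epsilon\le\beta$. ∎

*Proof of Corollary 1.* A rate in a cap earns nothing, because caps avoid the axes. By Lemma 4, the best expected reward along an axis is at least $(1-\rho)/2>1/3$. Regret is nonnegative in every slot, so a run with regret at most $R$ schedules at most $3R$ rates in caps.

Stop the policy if it is about to exceed this number. The stopped policy still achieves error at most $\epsilon$ with probability at least $3/4$ on every masking instance. Since $T\le\sqrt M/256$, Lemma 5 gives $3R>S_0$. ∎
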